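# A note on continuous-time stochastic approximation: the Seidler–Žák theorem via a descending barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Seidler and Žák that variational solutions of a stochastic evolution equation converge almost surely to a point, under their Lyapunov conditions. The Lyapunov function is divided by a deterministic decreasing barrier, and one crossing probability is estimated. The proof needs the Itô formula and optional stopping for bounded martingales, but no martingale convergence theorem and no moment bound.

**Keywords:** stochastic approximation; Lyapunov functions; variational solutions; barrier crossing.

**AMS MSC 2010:** 60H15; 62L20.

## 1 Introduction

### 1.1

The procedure of Robbins and Monro [RM] locates a root $x_0$ of a function $R$ from noisy observations. Its continuous-time form,

$$\mathrm dX=\alpha(t)\big(R(X)\,\mathrm dt+\sigma(t,X)\,\mathrm dW\big),\tag{1.1}$$

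was analysed in finite dimensions by Nevel'son and Khas'minskiĭ [NCh]. Seidler and Žák [SŽ] extended the analysis to stochastic partial differential equations. Their main theorem says that every solution tends to $x_0$ almost surely if a sufficiently smooth Lyapunov function $V$ satisfies

$$LV\le-\alpha\varphi+\gamma(1+V).$$

Here $L$ is the Kolmogorov operator, $\int_0^\infty\alpha=\infty$ and $\int_0^\infty\gamma<\infty$. Uniformly in time, $V$ is small near $x_0$, and both $V$ and $\varphi$ are bounded away from zero outside each neighbourhood of $x_0$.

The proofs of such results known to us follow one of two routes, each with two stages.

The first route shows that $V(t,X_t)$ has a limit and then identifies it. In [SŽ], an integrating factor turns $1+V(t,X_t)$ into a supermartingale, and the martingale convergence theorem provides the limit. The finiteness of $\int_0^\infty\alpha\varphi$ along the path then forces this limit to be zero. The shortest version we know quotes the semimartingale convergence theorem of Liptser and Shiryayev [LS] (see [Ma, Theorem 1.3.9]), a counterpart of the discrete-time theorem of Robbins and Siegmund [RS]. Little remains to be done after that, but the existence of the limit has only been delegated to the quoted theorem.

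The second route, classical in stability theory [Kh, Chapter 5], shows that the process comes close to $x_0$ and then that it is unlikely to leave. Neri, Pischke and Powell [NPP] developed a general quantitative version in discrete time, which also avoids the martingale convergence theorem. They use a bound on expectations to find a time at which the process is small. From that time on, they apply Ville's inequality [Vi] to an auxiliary supermartingale.

In this note we prove the theorem of [SŽ] in one stage. We place a barrier $b(t)$ high above $V(t,X_t)$ and lower it, at a speed proportional to $\alpha(t)$, to a level $\varepsilon$, where it stays. The term $-\alpha\varphi$ compensates for the descent except where $V$ is already small, so the barrier is unlikely ever to be touched. This one estimate shows that the path stays bounded, approaches $x_0$ and remains near it. It requires no integrating factor, moment bound, supermartingale or preliminary existence of a limit.

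The tool for the estimate is old. Stopping a nonnegative process at a level goes back to Ville, and the version allowing an integrable deterministic bound on the drift is in Kushner [Ku, Chapter III]. We include its short proof. Time-dependent barriers have been used as well, for instance in safety verification [FCX]. Koolen, Pérez-Ortiz and Lardy [KPL] rescale a supermartingale by means of a moving threshold, which in their case is nondecreasing. Pham, Rinaldo and Sarkar [PRS] obtain shrinking time-uniform bounds for recursions with a linear contraction and controlled noise. Our contribution is the choice of the barrier, which reduces the whole convergence theorem to one such estimate. We have not found this argument in the literature.

The next two subsections fix the setting, which is that of [SŽ]. Section 2 contains the theorem, its proof and the application to (1.1). Section 3 gives an illustration.

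### 1.2

We write $\mathscr L(H)$ for the bounded operators on a Hilbert space $H$, and $\mathscr L_2(K,H)$ for the Hilbert–Schmidt operators from $K$ to $H$. The symbols $D$ and $D^2$ denote Gâteaux derivatives in the space variable. We put $a\wedge b=\min\{a,b\}$ and $\inf\emptyset=\infty$.

### 1.3

Fix real separable Hilbert spaces $H$ and $K$, and a reflexive Banach space $B$ with a continuous dense embedding into $H$, so that $B\subseteq H\subseteq B^*$. We study the equation

$$\mathrm dX=f(t,X)\,\mathrm dt+\sigma(t,X)\,\mathrm dW,\qquad X_0\sim\mu,\tag{1.2}$$

under the following assumptions.

**(A)** *The maps $f\colon\mathbb R_{\ge0}\times B\to B^*$ and $\sigma\colon\mathbb R_{\ge0}\times B\to\mathscr L_2(K,H)$ are Borel, and $\mu$ is a Borel probability on $H$.*

**(C)** *The spaces $B$ and $B^*$ are uniformly convex.*

**Definition 1.1.** A *solution* of (1.2) consists of a filtered probability space satisfying the usual conditions, a standard cylindrical Wiener process $W$ on $K$ relative to the filtration, and a progressively measurable $B^*$-valued process $X$ with $X_0\sim\mu$. We require that $X$ agree $\mathrm dt\otimes\boldsymbol P$-almost everywhere with a progressively measurable $B$-valued process $\tilde X$ such that, almost surely:

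i) $\|\tilde X\|_B^p+\|f(\cdot,\tilde X)\|_{B^*}^{p/(p-1)}+\|\sigma(\cdot,\tilde X)\|_{\mathscr L_2}^2$ is locally integrable, for some $p\in(1,\infty)$;

ii) $X_t=X_0+\int_0^tf(r,\tilde X_r)\,\mathrm dr+\int_0^t\sigma(r,\tilde X_r)\,\mathrm dW_r$ in $B^*$ for all $t\ge0$.

Let $\mathfrak I$ be the class of twice Gâteaux differentiable functions $g\in C^1(H)$ with these properties:

- $g$, $Dg$ and $D^2g$ are bounded on bounded sets;
- $D^2g$ is continuous from $H$ into $\mathscr L(H)$ with its weak\* topology;
- $Dg$ maps $B$ into $B$, continuously from the norm to the weak topology, and $\|Dg(x)\|_B\le k(1+\|x\|_B)$ for some constant $k$.

Let $\mathfrak K$ consist of the functions $V(t,x)=\psi(t,g(x))$, where $g\in\mathfrak I$ and $\psi\in C^1(\mathbb R_{\ge0}\times\mathbb R)$ has a jointly continuous second derivative in its second variable. For $V\in\mathfrak K$, $t\ge0$ and $x\in B$, put

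$$LV(t,x)=\frac{\partial V}{\partial t}(t,x)+\big\langle f(t,x),DV(t,x)\big\rangle_{B^*,B}+\frac12\operatorname{Tr}\big(D^2V(t,x)(\sigma\sigma^*)(t,x)\big).$$

The only result we take from the variational theory is the Itô formula.

*Under* (A) *and* (C)*, every solution has almost surely continuous paths in $H$, and for $V\in\mathfrak K$*

$$V(t,X_t)=V(0,X_0)+\int_0^tLV(r,\tilde X_r)\,\mathrm dr+M_t,\qquad t\ge0,\tag{1.3}$$

*where $M$ is a continuous real local martingale with $M_0=0$.*

For the continuity and for $V\in\mathfrak I$ this is due to Pardoux [Pa, Théorèmes 3.1 and 4.2]; see also [Kry] and [LR, Theorem 4.2.5]. The one-dimensional Itô formula extends it to $\mathfrak K$.

## 2 Main results

We use the following hypotheses, in which $x_0\in H$ is fixed.

**(H1)** *The Borel function $\varphi\colon\mathbb R_{\ge0}\times H\to\mathbb R_{\ge0}$ satisfies*

$$\inf_{t\ge0}\ \inf_{\|x-x_0\|_H\ge\eta}\varphi(t,x)>0\quad\text{for every }\eta>0.\tag{2.1}$$

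**(H2)** *The function $V\in\mathfrak K$ satisfies*

$$\lim_{\|x-x_0\|_H\to0}\ \sup_{t\ge0}V(t,x)=0,\tag{2.2}$$

$$\inf_{t\ge0}\ \inf_{\|x-x_0\|_H\ge\eta}V(t,x)>0\quad\text{for every }\eta>0.\tag{2.3}$$

**(H3)** *The Borel functions $\alpha,\gamma\colon\mathbb R_{\ge0}\to\mathbb R_{>0}$ satisfy $\alpha\in L^1_{\mathrm{loc}}$, $\int_0^\infty\alpha=\infty$ and $\int_0^\infty\gamma<\infty$.*

Since $V$ is continuous, (H2) gives $V\ge0$ and $V(\cdot,x_0)=0$.

**Theorem 2.1** (Seidler and Žák). *Assume* (A), (C), (H1)–(H3) *and*

$$LV(t,x)\le-\alpha(t)\varphi(t,x)+\gamma(t)\big[1+V(t,x)\big],\qquad t\ge0,\ x\in B.\tag{2.4}$$

*Then every solution of* (1.2) *satisfies $\|X_t-x_0\|_H\to0$ almost surely as $t\to\infty$.*

**Remark 2.2.** Theorem 2.1 of [SŽ] has the further hypothesis

$$\int_HV(0,y)\,\mathrm d\mu(y)<\infty.\tag{2.5}$$

Our proof does not use it. This gain is minor, as (2.5) can also be removed by conditioning on $X_0$.

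*Proof of Theorem 2.1.* Write $Y_t=V(t,X_t)$ and $\varphi_t=\varphi(t,X_t)$. Fix $\varepsilon,\delta>0$, $s\ge0$ and $h>\varepsilon$.

a) By (2.2), $V\le\delta$ at all times on some ball around $x_0$. Hence (2.1) provides a constant $c=c(\delta)>0$ such that

$$\varphi(t,x)\ge c\quad\text{whenever }V(t,x)>\delta.\tag{2.6}$$

For $t\ge s$ define

$$b(t)=\max\Big\{\varepsilon,\ h-c\int_s^t\alpha(r)\,\mathrm dr\Big\},\qquad Z_t=\frac{Y_t}{b(t)},$$

and let $\tau=\inf\{t\ge s;\ Z_t\ge1\}$. The barrier $b$ is absolutely continuous, with $0\le-b'\le c\alpha$ almost everywhere. It equals $\varepsilon$ for all large $t$, because $\int_0^\infty\alpha=\infty$. Thus

$$\Big\{\limsup_{t\to\infty}Y_t>\varepsilon\Big\}\subseteq\{\tau<\infty\}.\tag{2.7}$$

b) For almost every $t\in[s,\tau)$ we have

$$-b'Z\le\alpha\varphi_t-\delta\,b'/b.$$

Indeed, both terms on the right are nonnegative. If $Y_t\le\delta$, the left side is at most the second of them. If $Y_t>\delta$, then $Z_t<1$ and (2.6) give $-b'Z\le c\alpha\le\alpha\varphi_t$.

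By (1.3) and the product rule, $\mathrm dZ=b^{-1}(LV-b'Z)\,\mathrm dt+b^{-1}\,\mathrm dM$, where $LV$ is evaluated at $(t,\tilde X_t)$. Since $\tilde X_t=X_t$ for almost every $t$, inequality (2.4) bounds the drift almost everywhere on $[s,\tau)$:

$$\frac{LV-b'Z}{b}\le\gamma\,\frac{1+Y}{b}-\delta\,\frac{b'}{b^2}\le\Big(1+\frac1\varepsilon\Big)\gamma+\delta\Big(\frac1b\Big)'.$$

The right side is nonnegative, and its integral over $[s,\infty)$ is at most

$$G=\Big(1+\frac1\varepsilon\Big)\int_s^\infty\gamma(r)\,\mathrm dr+\frac\delta\varepsilon .$$

c) Let $N_t=\int_s^{t\wedge\tau}b^{-1}\,\mathrm dM$, a continuous local martingale on $[s,\infty)$. Almost surely,

$$\mathbf 1_{\{\tau\le t\}}\le(1\wedge Z_s)+G+N_t\quad\text{for all }t\ge s.\tag{2.8}$$

If $Z_s\ge1$, this is clear, since then $\tau=s$ and $N=0$. Otherwise it follows from $\mathbf 1_{\{\tau\le t\}}\le Z_{t\wedge\tau}\le Z_s+G+N_t$.

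Evaluate (2.8) at $\rho_n=(s+n)\wedge\inf\{t\ge s;\ |N_t|\ge n\}$ and take expectations. As $\boldsymbol EN_{\rho_n}=0$ and $\rho_n\nearrow\infty$, we obtain

$$\boldsymbol P\{\tau<\infty\}\le\boldsymbol E\Big[1\wedge\frac{Y_s}{h}\Big]+\Big(1+\frac1\varepsilon\Big)\int_s^\infty\gamma(r)\,\mathrm dr+\frac\delta\varepsilon .\tag{2.9}$$

d) The event on the left of (2.7) does not depend on $h$, $s$ or $\delta$. Let $h\to\infty$ (using bounded convergence), then $s\to\infty$, then $\delta\to0$. The three terms on the right of (2.9) vanish in turn, so this event has probability zero. Since $\varepsilon>0$ was arbitrary, $Y_t\to0$ almost surely. By (2.3), $\|X_t-x_0\|_H\to0$ almost surely. $\square$

**Remark 2.3.** The same proof covers the two variants in [SŽ, Remarks 2.2 and 2.3]. The point $x_0$ enters only through $V\ge0$, (2.6) and the last sentence. It may therefore be replaced by a closed set $\Gamma$ on which $V$ vanishes, with $\operatorname{dist}(x,\Gamma)$ in place of $\|x-x_0\|_H$. Moreover, $s\to\infty$ is taken while $\delta$ is fixed. So, provided $V\ge0$, it suffices that (2.1)–(2.3) hold with $t$ restricted to a half-line, which in (2.1) and (2.3) may depend on $\eta$.

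**Remark 2.4.** If (2.5) holds in addition, the proof yields an estimate at finite times. We first recall the moment bound from [SŽ, Remark 2.4]. By (1.3) and (2.4), the nonnegative process $e^{-\int_0^t\gamma}(1+Y_t)$ has nonpositive drift. Localization and Fatou's lemma therefore give

$$\sup_{t\ge0}\boldsymbol EY_t\le m:=e^{\|\gamma\|_{L^1}}\Big(1+\int_HV(0,y)\,\mathrm d\mu(y)\Big).\tag{2.10}$$

For $T>s$ choose $h=\varepsilon+c\int_s^T\alpha$, so that $b=\varepsilon$ on $[T,\infty)$. Then (2.9) shows that, for all $\varepsilon,\delta>0$ and $0\le s<T$,

$$\boldsymbol P\big\{V(t,X_t)\ge\varepsilon\text{ for some }t\ge T\big\}\le\frac{m}{\varepsilon+c(\delta)\int_s^T\alpha}+\Big(1+\frac1\varepsilon\Big)\int_s^\infty\gamma+\frac\delta\varepsilon .\tag{2.11}$$

For rates of a similar kind in discrete time, see [NPP, Theorem 3.4].

We can now recover the result on stochastic approximation, [SŽ, Corollary 2.5].

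**Corollary 2.5.** *Assume* (A) *and* (C) *with $f(t,x)=R(x)$, where $R$ has a root $x_0\in B$. Let $\alpha>0$ be a Borel function in $L^2(\mathbb R_{\ge0})\setminus L^1(\mathbb R_{\ge0})$. Suppose that $V\in\mathfrak I$ vanishes at $x_0$, that $\varphi\colon H\to\mathbb R_{\ge0}$ is Borel, and that $V\wedge\varphi$ is bounded below by a positive constant outside each ball around $x_0$. Suppose also that, for some $C>0$ and all $t\ge0$, $x\in B$,*

$$\big\langle R(x),DV(x)\big\rangle_{B^*,B}\le-\varphi(x),\qquad\operatorname{Tr}\big(D^2V(x)(\sigma\sigma^*)(t,x)\big)\le C\big(1+V(x)\big).$$

*Then every solution of* (1.1) *with $X_0\sim\mu$ converges to $x_0$ in $H$ almost surely. If, in addition, $V\in L^1(\mu)$ and $V\ge\varpi\|\cdot-x_0\|_H^2$ for some $\varpi>0$, then $\boldsymbol E\|X_t-x_0\|_H^\nu\to0$ for every $\nu\in(0,2)$.*

*Proof.* For equation (1.1), inequality (2.4) holds with $\gamma=\frac12C\alpha^2$, and (2.2) follows from the continuity of $V$. So Theorem 2.1 applies. Under the additional assumptions, (2.10) shows that $\|X_t-x_0\|_H^\nu$ is bounded in $L^{2/\nu}(\boldsymbol P)$, hence uniformly integrable. $\square$

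## 3 Examples

**Example 3.1.** Assume (A) and (C) with $f(t,x)=R(x)$, and let $x_0\in B$ be a root of $R$. Suppose that, for some $p\ge2$ and $\varkappa,C_0>0$,

$$\big\langle R(x),x-x_0\big\rangle_{B^*,B}\le-\varkappa\|x-x_0\|_H^p,\qquad\|\sigma(t,x)\|_{\mathscr L_2}\le C_0\big(1+\|x\|_H\big)$$

for all $t\ge0$ and $x\in B$. The first inequality is verified in [SŽ, Section 3] for a class of semilinear elliptic operators, for the $p$-Laplacian and for the porous medium operator. The existence of solutions is discussed there too.

Take $\alpha(t)=(1+t)^{-\theta}$ with $\frac12<\theta<1$. Corollary 2.5 applies with $V=\|\cdot-x_0\|_H^2$ and $\varphi=2\varkappa V^{p/2}$. Hence every solution of (1.1) converges to $x_0$ almost surely, whatever its initial law.

Now let $\mu$ have a finite second moment. In (2.11) we may take $c(\delta)=2\varkappa\delta^{p/2}$. For $T\ge1$ and $s=T/2$ we have $\int_s^T\alpha\ge\frac14T^{1-\theta}$, while $\int_s^\infty\gamma$ is at most a constant times $T^{1-2\theta}$. Choosing $\delta=T^{-2(1-\theta)/(p+2)}$ gives

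$$\boldsymbol P\big\{\|X_t-x_0\|_H^2\ge\varepsilon\text{ for some }t\ge T\big\}\le\frac{C_1}{\varepsilon\,T^{\beta}},\qquad\beta=\min\Big\{\frac{2(1-\theta)}{p+2},\ 2\theta-1\Big\},$$

for all $\varepsilon\in(0,1]$ and $T\ge1$, with $C_1$ independent of $\varepsilon$ and $T$. We do not claim that this exponent is sharp.
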